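# Gaussian Processes with Shared Input Location Error and the Number of Outputs Needed for Optimal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $q$ independent Matérn processes on $\mathbb R^d$, $d\ge2$, observed together at $n$ inputs that are corrupted by Gaussian noise. All outputs of one run therefore share one location error. The best linear unbiased predictor of an output ignores the other outputs, and its error decays no faster than a power of $\log n$. We determine what the other outputs are worth to a nonlinear predictor. For smoothness $\nu>1+d/2$, the optimal error in probability is $n^{-\nu/(2\nu+d)+o(1)}$ if $q=d$, and $n^{-\nu/(2\nu+d-2)+o(1)}$ for every $q\ge d+1$. The posterior median attains both rates. In the plane, three outputs give nearly root-$n$ prediction, and no fixed number of outputs gives an error of smaller order than $\sqrt{\log n/n}$. The proofs are in the Appendix.

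## 1 Introduction

In spatial statistics and in computer experiments, a response is often recorded at an input that differs from the intended one. If the response surface is a Gaussian process, the best linear unbiased predictor is Kriging adjusting for location error (KALE), due to Cressie and Kornak (2003). Wang, Yue, Haaland and Wu (2020) studied KALE and related linear predictors as the design fills a bounded region. For a target without noise, they bounded the limiting mean squared prediction error (MSPE) by a positive constant. Cervone and Pillai (2015) computed the nonlinear Bayes predictor by Monte Carlo and compared it with KALE numerically.

The case study of Wang et al. (2020) has a feature that their theory does not use. Ten actuators apply noisy forces to a composite part, and deviations are recorded at 91 points. A separate predictor is built for each point. Yet the 91 responses of a run come from the same forces, so they share the same input error. This raises a question. *Can an output help to predict another output that is independent of it, only because they share a location error? If so, how many outputs are useful?*

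Three lines of work are related. First, in linear prediction, co-located outputs with a common correlation function do not help one another (Wackernagel, 2003; see also Chen, Fan and Wang, 2026). Second, regression with this type of input error, called Berkson error, is usually treated by deconvolution. This gives logarithmic rates for Gaussian errors and finitely smooth functions (Delaigle, Hall and Qiu, 2006; Meister, 2010). The closest work is Schennach (2013), who uses a second outcome as an instrument. She proves identification and consistency when the regression maps are one-to-one, allowing noisy responses and unknown error laws, but does not derive rates. Third, Guyon and Perrin (2000), Anderes and Stein (2008) and Anderes and Chatterjee (2009) estimate a deformation of a random field from its small-scale roughness. There the deformation is deterministic and the observation grid is known.

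In this paper, we find the optimal exponent of convergence for every $q\ge d$. With $d$ outputs, the logarithmic rate becomes the usual rate of nonparametric regression, although the response map is not one-to-one. Output number $d+1$ improves the exponent again, as if the input dimension were lowered by two. No further output changes it. The second improvement is specific to the Gaussian process model and is impossible uniformly over a Hölder ball. We are not aware of earlier rates for this problem.

Section 2 describes the model and the behavior of KALE. Section 3 states the main results, and Section 4 discusses their limits. All proofs are deferred to the Appendix.

## 2 Gaussian Processes with Shared Input Location Error

This section sets up the model and shows that linear prediction gains nothing from the shared error.

### 2.1 Two Predictors

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. At design points $X=\{x_1,\dots,x_n\}\subset\Omega$ we observe
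$$y_j=f(u_j)\in\mathbb R^q,\qquad u_j=x_j+\epsilon_j,$$
where the $u_j$ are not observed. Write $Y=(y_1,\dots,y_n)$. The goal is to predict $f_1(x)$ at a fixed point $x\in\mathbb R^d$.

**Assumption 2.1.** The components $f_1,\dots,f_q$ are independent, centered, stationary Gaussian processes with the Matérn covariance
$$\Psi(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}|t|^\nu K_\nu(|t|)=\frac1{\Gamma(\nu)}\int_0^\infty a^{\nu-1}e^{-a}e^{-|t|^2/(4a)}\,da.\tag{1}$$
The errors $\epsilon_j$ are i.i.d. $N(0,\sigma_\epsilon^2I_d)$ with $\sigma_\epsilon>0$, and are independent of $f$. Their density is denoted by $p$.

**Assumption 2.2.** The fill distance $h_X=\sup_{t\in\Omega}\min_j|t-x_j|$ satisfies $h_X\le n^{-1/d+o(1)}$.

Grids and other quasi-uniform designs satisfy Assumption 2.2. All parameters, including $q$, are known and fixed as $n\to\infty$.

**Remark 2.1.** A range parameter can be removed by rescaling the inputs. Outputs with covariance $\Psi(t)\Sigma_0$, for a positive definite matrix $\Sigma_0$, reduce to independent outputs by a Cholesky transformation, which only rescales $f_1$. The results therefore cover these models too.

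Let $Y_1$ collect the observations of the first output, and put $K=\mathbb E(Y_1Y_1^T)$ and $r(x)=\mathbb E(f_1(x)Y_1)$. The other outputs are uncorrelated with both $Y_1$ and $f_1(x)$. Hence, for every $q$, the best linear unbiased predictor is KALE,
$$\hat f(x)=r(x)^TK^{-1}Y_1.$$
The second predictor is the *posterior median* $\hat f_M(x)$, a median of the conditional law of $f_1(x)$ given all of $Y$.

### 2.2 The Prediction Error of KALE

**Definition 2.1.** Predictors $T_n=T_n(Y)$ *attain the exponent* $a$ if $n^{a'}|T_n-f_1(x)|\to0$ in probability for every $a'<a$. A sequence $\delta_n$ is a *lower rate* for $T_n$ if
$$\lim_{\tau\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|T_n-f_1(x)|\le\tau\delta_n\big)=0.$$

A lower rate $\delta_n$ implies that the MSPE is at least $c\delta_n^2$ for large $n$. The next proposition is the familiar logarithmic cost of Gaussian deconvolution, in the form needed for comparison. It is proved in Appendix B.

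**Proposition 2.1.** Suppose Assumption 2.1 holds. For every $q$, the sequence $(\log n)^{-\nu/2}$ is a lower rate for KALE.

## 3 Comparison Between $d$ Outputs and More Than $d$ Outputs

With $d$ outputs, $f$ is locally invertible, and a response restricts the true input to a discrete set. The first theorem shows that this is enough to avoid deconvolution. Its proof is in Appendices C and D.

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold and $\nu>2$.

(i) If $q\ge d$, the posterior median attains the exponent $\nu/(2\nu+d)$.

(ii) If $q\le d$, then $n^{-\nu/(2\nu+d)}$ is a lower rate for every sequence of predictors.

With $d+1$ outputs, the responses lie on a hypersurface. The fine roughness of this surface is isotropic in the true input coordinates, with a known amplitude. It therefore measures distances between nearby true inputs. The next theorem, proved in Appendices E and F, gives the value of this information.

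**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 hold.

(i) If $q\ge d+1$ and $\nu>1+d/2$, the posterior median attains the exponent $\nu/(2\nu+d-2)$.

(ii) For every $q\ge1$ and $\nu>1$, the sequence
$$\delta_n=\begin{cases}\sqrt{\log n/n},&d=2,\\ n^{-\nu/(2\nu+d-2)},&d\ge3,\end{cases}\tag{2}$$
is a lower rate for every sequence of predictors.

**Remark 3.1.** The following heuristic explains the two rates. Consider a displacement of the true inputs at a high frequency $\omega$. Its prior precision is of order $|\omega|^{2\nu+d}$, and the design points supply information of order $n$. Local distances depend on the derivative of the displacement, so they supply information of order $n|\omega|^2$. Frequencies are then resolved up to $n^{1/(2\nu+d)}$ without local distances, and up to $n^{1/(2\nu+d-2)}$ with them. The second exponent also occurs in the estimation of optimal transport maps (Hütter and Rigollet, 2021). The idea of recovering latent coordinates from a local metric appears in Singer and Coifman (2008).

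**Remark 3.2.** Theorem 3.2(i) does not follow from smoothness alone. For any $q$, no estimator has error of smaller order than $n^{-\nu/(2\nu+d)}$ uniformly over a $C^\nu$ ball around a linear map with $\nabla f_1\neq0$. See the end of Appendix D.

**Example 1.** Take $d=2$ and $\nu=3$, the values in the Matérn example of Wang et al. (2020).

| Predictor | Outputs | Lower rate | Error attained |
|---|---|---|---|
| KALE | any $q$ | $(\log n)^{-3/2}$ | |
| Posterior median | $q=2$ | $n^{-3/8}$ | $n^{-3/8+o(1)}$ |
| Posterior median | $q\ge3$ | $\sqrt{\log n/n}$ | $n^{-1/2+o(1)}$ |

For ten inputs and $\nu=7$, the optimal exponent is $7/24$ with ten outputs. It is $7/22$ with eleven outputs, and still $7/22$ with 91.

## 4 Conclusions and Discussion

We have shown that independent outputs carry substantial information about one another when they share an input error, and that linear prediction uses none of it. For $\nu>1+d/2$, exactly $d+1$ outputs are necessary and sufficient for the best possible exponent.

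Several questions remain open. The upper bounds hold in probability and lose a factor $n^{o(1)}$. We do not prove matching bounds on the MSPE, which also depends on rare, nearly singular sample paths. For $q<d$ we give only a lower bound, and we do not claim that it is sharp. The proofs use exact responses and do not provide an efficient algorithm. Finally, the case study of Wang et al. (2020) uses Gaussian correlation functions and 50 training runs, so it motivates our question but is not covered by our asymptotic theory.

# Appendix

## A Notation and Three Lemmas

After a translation, $x=0$. Put $s=\nu+d/2$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The ball with center $z$ and radius $b$ is $B(z,b)$. Constants $c,C$ do not depend on $n$, factors $n^{o(1)}$ are deterministic, and $n$ is large. "Whp" means with probability tending to one. Symbols introduced in later appendices are local to them.

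We use three standard facts. See Wendland (2004) for the first and third.

1. The spectral density of $\Psi$ is $S(\omega)=c\langle\omega\rangle^{-2s}$, and its reproducing kernel Hilbert space is $H^s(\mathbb R^d)$.
2. By Kolmogorov's criterion, a centered stationary Gaussian field $Z$ with spectral density $S_Z$ satisfies
$$\mathbb E\|Z\|_{C^\beta(B(0,1))}\le C\Big(\int\langle\omega\rangle^{2\beta'}S_Z\Big)^{1/2},\qquad0\le\beta<\beta'.\tag{3}$$
3. By Markov's polynomial inequality, a $c_kb$-dense subset of a ball or cube of size $b$ is *norming* for degree $k$. That is, the supremum of the absolute value of a polynomial of degree at most $k$ is at most twice its supremum on the subset.

For $q\ge d$, write $f^\flat=(f_1,\dots,f_d)$, $z_j=f^\flat(u_j)$ and $z_0=f^\flat(0)$. When $\nu>2$, fix a non-integer $\alpha\in(2,\nu)$. Call $f$ *$A$-regular* if
$$\|f\|_{C^\alpha(B(0,1))}\le A,\qquad\|\nabla f^\flat(0)^{-1}\|\le A.$$
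The probability of this event tends to one as $A\to\infty$. On it, the inverse function theorem gives $c_1,c_2\in(0,1)$, depending on $A$, such that $f^\flat$ is bi-Lipschitz on $B(0,c_1)$ and its image contains $B(z_0,c_2)$. The local inverse $g$ is bounded in $C^\alpha(B(z_0,c_2))$, and $g(z_0)=0$. Constants may depend on $A$.

Throughout, $\varphi\in C_c^\infty(B(0,1))$ is radial, has integral one, and has vanishing moments of orders $1,\dots,\lceil\nu\rceil$. We write $\varphi_b=b^{-d}\varphi(\cdot/b)$.

**Lemma A.1.** Let $\tilde f$ be drawn from the posterior, independently of $f$ given $Y$. Then $(\tilde f,Y)$ has the law of $(f,Y)$, and
$$\mathbb P(|\hat f_M(0)-f_1(0)|>t)\le2\,\mathbb P(|\tilde f_1(0)-f_1(0)|>t).$$

*Proof.* The first claim holds by definition. Given $(f,Y)$, with probability at least $1/2$ the median lies between $f_1(0)$ and $\tilde f_1(0)$. ∎

Thus any likely property of $(f,Y)$ is equally likely for $(\tilde f,Y)$. Objects built from $\tilde f$ carry a tilde.

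**Lemma A.2.** There is a smooth function $\rho$ with $0<\rho(u)\le Ce^{-c|u|^2}$ and the following property. For all multi-indices $k$ with $|k|\le(\log n)^{3/4}$, there are deterministic weights $|a_{jk}|\le n^{o(1)}$ such that
$$\int\Big|\frac1n\sum_ja_{jk}\,p(u-x_j)-u^k\rho(u)\Big|\,du\le\frac1n.$$

*Proof.* Take a nonzero Gevrey bump $\chi\ge0$, supported in a cube inside $\Omega$, with $\|\partial^k\chi\|_\infty\le C^{|k|+1}(|k|!)^2$. Put $a_k=p^{-1}(-\sigma_\epsilon^2\partial)^k\chi$. Integration by parts gives
$$\int a_k(t)p(u-t)\,dt=u^k\rho(u),\qquad\rho(u)=e^{-|u|^2/(2\sigma_\epsilon^2)}\int\chi(t)e^{u\cdot t/\sigma_\epsilon^2}\,dt.$$
In the stated range of $k$, $\|a_k\|_{C^{2d}}\le n^{o(1)}$.

Divide the cube into cells of side $\lambda=n^{-1/d+o(1)}$, with $\lambda/h_X$ large. The design points in each cell are norming for degree $2d-1$. By the Hahn–Banach theorem, they carry quadrature weights $\omega_j$ that are exact for this degree and have absolute sum at most $2\lambda^d$. Set $a_{jk}=n\omega_ja_k(x_j)$. The quadrature error is at most $C\lambda^{2d}\|a_k\|_{C^{2d}}\|p(u-\cdot)\|_{C^{2d}(\Omega)}$, and its integral in $u$ is $n^{-2+o(1)}$. ∎

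**Lemma A.3.** Let $\theta_t$, $0\le t\le t_0$, be random variables. Suppose that the laws of $(\theta_t,Y)$ and $(\theta_0,Y)$ are within $Ct+\beta$ in total variation, and that $\mathbb P(|\theta_t-\theta_{t'}|\le\tau\delta)\le C\tau/|t-t'|$ for all $\tau>0$. Then every $T=T(Y)$ satisfies
$$\mathbb P(|T-\theta_0|\le\tau\delta)\le C'\tau^{1/4}+\beta,$$
where $C'$ depends only on $C$ and $t_0$.

*Proof.* For an integer $N\ge1/t_0$, let $E_k=\{|T-\theta_{k/N^2}|\le\tau\delta\}$, $0\le k\le N$. For $k\ne l$, $\mathbb P(E_k\cap E_l)\le2CN^2\tau$. Bonferroni's inequality gives $\sum_{k=1}^N\mathbb P(E_k)\le1+CN^4\tau$. Hence $\mathbb P(E_0)\le\beta+(C+1)/N+CN^3\tau$. Take $N\asymp\tau^{-1/4}$. ∎

## B Proof of Proposition 2.1

The matrix $K$ is a positive semidefinite matrix plus $aI_n$, where $a=1-\mathbb E\Psi(\epsilon_1-\epsilon_2)>0$. So the weights $\lambda=K^{-1}r(0)$ satisfy $a|\lambda|^2\le\lambda^TK\lambda\le1$.

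Take a real Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in $\{1\le|\omega|\le2\}$. Put $\psi=\chi(W\cdot)$ with $W^2=2\log n/\sigma_\epsilon^2$. Then $|\mathbb E\psi(u_j)|\le C/n$ and $\mathbb E\psi(u_j)^2\le CW^{-d}$. It follows that $\sum_j\lambda_j\psi(u_j)\to0$ in probability.

Given the $u_j$, the error of KALE is centered normal. Its standard deviation is the norm of the error functional on the reproducing kernel Hilbert space, which is at least
$$c\,\Big|\psi(0)-\sum_j\lambda_j\psi(u_j)\Big|\Big/\|\psi\|_{H^s}.$$
Since $\|\psi\|_{H^s}\le CW^\nu$, this is at least $c(\log n)^{-\nu/2}$ whp. ∎

## C Proof of Theorem 3.1(i)

We remove the distant preimages of $z_0$ with a nonnegative polynomial that vanishes near them. Such polynomials are a classical device in moment problems; see de Castro and Gamboa (2012). Put
$$b=n^{-1/(2\nu+d)},\qquad L=(\log n)^{3/5},\qquad m=\lceil(\log n)^{2/3}\rceil.$$
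Let $\|P\|$ be the sum of the absolute values of the coefficients of a polynomial $P$. In this appendix, $\lesssim$ hides a factor $n^{o(1)}$.

**Lemma C.1.** Let $E=\{u:c_1\le|u|\le L,\ |f^\flat(u)-z_0|\le2b\}$. Whp, $|E|\lesssim b^d$, and there is a polynomial $P$ of degree at most $m$ with $P(0)=1$, $\|P\|\lesssim1$ and $\sup_E|P|\lesssim b$.

*Proof.* Let $a$ be uniform on $B=B(0,c_1/4)$ and independent of $f$. By stationarity, it suffices to prove the lemma for $f(a+\cdot)$, and we let $E$ refer to this process.

Put $O=\{|u|\ge c_1/2\}$. Fix a $b$-net of $O\cap\{|u|\le L+1\}$ consisting of at most $C(L/b)^d$ points of this set. Let $Z$ be the set of net points $t$ with $|f^\flat(t)-f^\flat(a)|\le b\log L$. These differences have uniformly bounded densities, so $\mathbb E\#Z\le C(L\log L)^d$. Thus $\#Z<m^d/d!$ whp.

Gaussian concentration on unit balls shows that $\|\nabla f^\flat\|\le\frac12\log L$ on $B(0,L+1)$ whp. Then every point of $a+E$ is within $b$ of $Z$, which bounds $|E|$. By a dimension count, there is a polynomial $P_0$ of degree at most $m$ that vanishes on $Z$ and has $\|P_0\|=1$. Choose it as a function of $Z$.

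We next show that $P_0(a)$ is not too small. The inequality of Brudnyi and Ganzburg (1973) states that, for measurable $D\subset B$,
$$\sup_B|P_0|\le(4d|B|/|D|)^m\sup_D|P_0|.$$
Also $1=\|P_0\|\le C^m\sup_B|P_0|$. Hence $D=\{t\in B:|P_0(t)|\le m^{-m}\}$ has volume at most $C/m$.

The set $D$ is determined by $(f^\flat|_O,f^\flat(a))$. Given $a$ and $f^\flat|_O$, the vector $f^\flat(a)$ is nondegenerate normal, because $H^s$ contains a function that vanishes on $O$ but not at $a$. By Bayes' formula, $a$ has a conditional Lebesgue density given $(f^\flat|_O,f^\flat(a))$. This density does not depend on $n$, so $\mathbb P(a\in D)\to0$ by dominated convergence.

Take $P=P_0(a+\cdot)/P_0(a)$. The required bounds follow from $(CmL)^m=n^{o(1)}$. ∎

For $\psi\in\{\varphi,|\varphi|\}$ and a polynomial $Q$, define
$$J_f(z,\psi,Q)=\int\psi\Big(\frac{f^\flat(u)-z}b\Big)Q(u)\rho(u)\,du.$$
Let $N(z)=\#\{j:|z_j-z|\le2b\}$. Whp, for all $|z|\le n$ and $|k|\le(\log n)^{3/4}$,
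$$\Big|\frac1n\sum_ja_{jk}\psi\Big(\frac{z_j-z}b\Big)-J_f(z,\psi,u^k)\Big|\lesssim\frac{\sqrt{1+N(z)}}n.\tag{4}$$
To see this, condition on $f$ and take $z$ in a grid of mesh $n^{-2}$. Lemma A.2 and Bernstein's inequality give (4) with the expected number of $z_j$ in $B(z,b)$ in place of $N(z)$. By Chernoff's bound, this expectation is at most twice the observed number plus $\log^2n$. A union bound and the Lipschitz continuity of $\psi$ give (4) for all $z$.

Suppose that $f$ and $\tilde f$ are $A$-regular and satisfy (4), and that Lemma C.1 holds for $f$. By Markov's inequality given $f$, we may also assume $N(z_0)\lesssim nb^d$. Since $(b^d/n)^{1/2}=b^{d+\nu}$, we obtain
$$|J_f(z_0,\psi,Q)-J_{\tilde f}(z_0,\psi,Q)|\lesssim\|Q\|\,b^{d+\nu}\tag{5}$$
for $\deg Q\le(\log n)^{3/4}$. We now omit $z_0$ from the notation.

Multiplication of Taylor expansions shows that, if $G(z_0)=0$, then
$$\Big|\int\varphi(t)(G\omega)(z_0+bt)\,dt\Big|\le Cb^\alpha\|G\|_{C^\alpha}\|\omega\|_{C^{\alpha-1}}.\tag{6}$$

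Fix an even integer $l>\nu$, and put $U=P^l$. Consider $Q=U$, $uU$ and $|u|^lU$. By Lemma C.1 and the decay of $\rho$, the region $|u|\ge c_1$ contributes $\lesssim b^{d+l}$ to $J_f$. In the remaining region, substitute $u=g(z_0+bt)$. Using (6) with $G=g$, we get
$$J_f(\varphi,U)\ge cb^d,\qquad|J_f(\varphi,uU)|\lesssim b^{d+\alpha},\qquad J_f(|\varphi|,|u|^lU)\lesssim b^{d+\nu}.\tag{7}$$
By (5), the same bounds hold for $\tilde f$.

The third bound for $\tilde f$ has a nonnegative integrand. So for any $\lambda\ge1/\log n$, the region $|u|\ge\lambda$ contributes $\lesssim b^{d+\nu}$ to the first two integrals. With $\lambda=1/\log n$, the first bound yields a point $u$ with $|u|<\lambda$ and $|\tilde f^\flat(u)-z_0|\le b$. Hence $\tilde z_0-z_0=o(1)$, and $\tilde g$ is defined near $z_0$.

Now take $\lambda=c_1$ and put $\omega=U(\tilde g)\rho(\tilde g)|\det\nabla\tilde g|$. Then
$$\int\varphi(t)\,\omega(z_0+bt)\,dt\ge c,\qquad\Big|\int\varphi(t)(\tilde g\omega)(z_0+bt)\,dt\Big|\lesssim b^\alpha.$$
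Applying (6) to $G=\tilde g-\tilde g(z_0)$ gives $|\tilde g(z_0)|\lesssim b^\alpha$. Therefore $|\tilde z_0-z_0|\lesssim b^\alpha$.

Let $A\to\infty$ and $\alpha\uparrow\nu$. The argument applies to any $d$ of the outputs, so
$$|\tilde f(0)-f(0)|\le n^{-a}\quad\text{whp, for every }a<\nu/(2\nu+d).\tag{8}$$
Lemma A.1 completes the proof. ∎

## D Proof of Theorem 3.1(ii)

It suffices to treat $q=d$. Choose a divergence-free field $V\in C_c^\infty(B(0,1);\mathbb R^d)$ that equals $e_1$ near zero, which is possible since $d\ge2$. Put $b=n^{-1/(2\nu+d)}$ and $J=\nabla f(0)$. For $t\in[0,1]$, let
$$f^t=f+\lambda JV(\cdot/b),\qquad\lambda=tb^\nu.$$
The perturbation has zero gradient at the origin, and its $H^s$ norm is at most $Ct\|J\|$. By the Cameron–Martin theorem, applied conditionally on $J$, the laws of $f^t$ and $f$ are within $Ct$ in total variation.

Fix an $A$-regular $f$. Then $f^t=f\circ\phi$, where $\phi=g\circ f^t$ on $B(0,b)$ and $\phi$ is the identity elsewhere. Since $f$ is bounded in $C^2$,
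$$|\phi(u)-u|\le C\lambda,\qquad\nabla\phi(u)=I+\lambda b^{-1}\nabla V(u/b)+O(\lambda).$$
So $\phi$ is a diffeomorphism. As $\operatorname{div}V=0$ and $\lambda\le b^2$, we have $\det\nabla\phi=1+O(\lambda)$.

The ratio of the densities of $\phi(u_j)$ and $u_j$ is therefore $1+O(\lambda)$ on $B(0,b)$ and one elsewhere. The squared Hellinger distance between the two product laws is at most $Cn\lambda^2b^d=Ct^2$.

Put $\theta_t=f_1^t(0)=f_1(0)+tb^\nu J_{11}$. The two comparisons show that the laws of $(\theta_t,Y)$ and $(\theta_0,Y)$ are within $Ct+\mathbb P(f\text{ is not }A\text{-regular})$. Since $J_{11}$ is nondegenerate normal, Lemma A.3 applies with $\delta=b^\nu$. Let $n\to\infty$, then $\tau\to0$, then $A\to\infty$. ∎

For Remark 3.2, rotate the coordinates so that the linear map $f$ has $\partial_1f_1\ne0$. Let $\phi$ be the flow of $V(\cdot/b)$ at time $tb^\nu$. It preserves volume, and $\|\phi-\mathrm{id}\|_{C^\nu}\le Ct$. By the same Hellinger bound, the laws of the data under $f$ and $f\circ\phi$ are within $Ct$. Their targets differ by $tb^\nu|\partial_1f_1|$, so Le Cam's two-point argument applies.

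## E Proof of Theorem 3.2(ii)

We move the target and all true inputs along a slowly varying flow. The idea comes from arguments against crystalline order in the plane (Mermin, 1968).

**Step 1: the flow.** Let $w(u)=\int\hat w(\zeta)e^{i\zeta\cdot u}d\zeta$, where $\hat w$ is proportional to $\langle\zeta\rangle^{-2}1\{|\zeta|\le n^{1/(2s-2)}\}$ and $w(0)=\delta_n$. The integral of $\langle\zeta\rangle^{-2}$ over this ball is of order $n\delta_n^2$. Therefore
$$\int\hat w^2\big(n\langle\zeta\rangle^2+\langle\zeta\rangle^{2s}\big)\,d\zeta\le C,\qquad\int\langle\zeta\rangle\hat w\,d\zeta\le C.\tag{9}$$
The second bound follows from the first by Cauchy–Schwarz, because $\nu>1$.

Let $\phi_t$ be the flow of $we_1$ for $0\le t\le t_0$, where $t_0$ is a small constant. By (9), $\phi_t$ moves points by at most one, and its Jacobian lies in $[1/2,2]$. Also $w(\phi_t(0))\ge\delta_n/2$. So for $\theta_t=f_1(\phi_t(0))$, the normal variable $\theta_t-\theta_{t'}$ has standard deviation at least $c\delta_n|t-t'|$. It remains to check the total variation condition of Lemma A.3.

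Along a smooth family with Fisher information $I_t$, total variation is at most $\int\sqrt{I_t}\,dt$. For the laws of $(\phi_t(u_j))_{j=1}^n$, the information is constant by the group property. It equals
$$\sum_j\mathbb E\big(\partial_1w(u_j)-w(u_j)\epsilon_{j1}/\sigma_\epsilon^2\big)^2\le Cn\|w\|_{H^1}^2\le C.$$
Put $u_0=0$ and $v_j=\phi_t(u_j)$. We have shown that the law of $(f(v_0),Y)$ is within $Ct$ of that of $(f(v_j))_{j=0}^n$.

Given the $u_j$, the latter vector is Gaussian, with information
$$I_t=\tfrac q2\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big],\qquad\Sigma_{jk}=\Psi(v_j-v_k).$$
So it suffices to prove $\mathbb EI_t\le C$.

**Step 2: an operator form of the information.** In $L^2(\mathbb R^d)$, put $e_v(\xi)=e^{i\xi\cdot v}\sqrt{S(\xi)}$, so that $\Sigma_{jk}=\langle e_{v_j},e_{v_k}\rangle$. By Fourier inversion,
$$\dot\Sigma_{jk}=(w(v_j)-w(v_k))\,\partial_1\Psi(v_j-v_k)=\langle\mathcal Be_{v_j},e_{v_k}\rangle.$$
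Here $(\mathcal B\psi)(\omega)=\int\mathcal B(\xi,\omega)\psi(\xi)\,d\xi$, with the Hermitian kernel
$$\mathcal B(\xi,\omega)=i\,\hat w(\xi-\omega)\,\frac{\omega_1S(\omega)-\xi_1S(\xi)}{\sqrt{S(\xi)S(\omega)}}.$$
For a finite set $D$, let $\Pi_D$ be the orthogonal projection onto the span of $\{e_v:v\in D\}$. Write $\Pi$ when $D=\{v_0,\dots,v_n\}$. Then $I_t=\frac q2\|\Pi\mathcal B\Pi\|_{HS}^2$, in the Hilbert–Schmidt norm.

Put $\zeta=\xi-\omega$. Let $\mathcal B_1$ be the part of the kernel on $\{\min(|\xi|,|\omega|)\ge2|\zeta|\}$, and let $\mathcal B_2$ be the rest. The mean value theorem gives $|\mathcal B_1|\le C|\zeta|\hat w(\zeta)$. Hence $\|\mathcal B_1\|_{op}\le C$ by (9). On the support of $\mathcal B_2$ we have $|\xi|,|\omega|\le3|\zeta|$, so
$$|\mathcal B_2|\le C\hat w(\zeta)\langle\zeta\rangle^s\Big(|\omega|\sqrt{S(\omega)}+|\xi|\sqrt{S(\xi)}\Big).$$
Since $\int|\omega|^2S<\infty$, (9) gives $\|\mathcal B_2\|_{HS}\le C$. It remains to bound $\mathbb E\|\mathcal B_1\Pi\|_{HS}^2$.

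**Step 3: averaging over translations.** For a unit vector $\psi$, Plancherel's theorem in $a$ gives
$$\int_{\mathbb R^d}\|\mathcal B_1(e^{-ia\cdot\xi}\psi)\|^2\,da=(2\pi)^d\iint|\mathcal B_1(\xi,\omega)|^2|\psi(\xi)|^2\,d\xi\,d\omega\le\frac Cn.$$
Summing over an orthonormal basis of the range of $\Pi_D$ yields
$$\int_{\mathbb R^d}\|\mathcal B_1\Pi_{D-a}\|_{HS}^2\,da\le\frac{C\,\#D}n.\tag{10}$$

Let $\bar p$ be the density proportional to $e^{-|u|}$. For $a\in[0,1]^d$ and $j\ge1$, the density of $v_j+a$ is at most $C_1\bar p$. Rejection sampling generates these $n$ independent points from an i.i.d. stream with density $\bar p$. The number of draws has mean $C_1n$ and variance at most $C_1^2n$.

Let $D$ consist of the first $\lceil2C_1n\rceil$ draws. For each $a$, we obtain a coupling in which $\{v_1,\dots,v_n\}\subset D-a$ with probability at least $1-1/n$. The quantity $\|\mathcal B_1\Pi_D\|_{HS}^2$ increases with $D$, by at most $\|\mathcal B_1\|_{op}^2$ per added point. Accounting for $v_0$ and for the exceptional event,
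$$\mathbb E\|\mathcal B_1\Pi\|_{HS}^2\le\mathbb E\|\mathcal B_1\Pi_{D-a}\|_{HS}^2+C.$$
Integrate over $a\in[0,1]^d$ and use (10). This gives $\mathbb EI_t\le C$. ∎

## F Proof of Theorem 3.2(i)

Only the first $d+1$ outputs enter the argument, and $f$ and $y_j$ now denote these. Near $f(0)$, the responses lie on the graph of $h=f_{d+1}\circ g$. We show that quadratic variations of $h$ determine the metric $\nabla g^T\nabla g$ in a weak norm. We then integrate the metric to recover $g$.

Quadratic variations are used in a similar way by Anderes and Chatterjee (2009). Sample splitting for quadratic functionals goes back to Bickel and Ritov (1988).

### F.1 Scales, a Weak Norm and Kernels

Fix a small $\eta>0$ such that $\alpha=\nu-\eta$ is not an integer and $\gamma=\alpha-1>d/2$. Put
$$r=n^{-(1-\eta)/d},\qquad\ell=n^{-(1-2\eta)/d},\qquad b_0=n^{-\eta},\qquad\delta(b)=(nb^d)^{-1/2}.$$
Fix an integer $M\ge(\nu+d)/\eta$, and then fix $A$. Write $a\preceq a'$ if $a\le Cn^{C_0\eta}a'$, where $C_0$ depends **only on $d$ and $\nu$**. Then
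$$\ell/r\preceq1,\qquad r^{\alpha-\nu}\preceq1,\qquad\ell^d\preceq n^{-1},\qquad\ell^{\alpha-1}\preceq n^{-1/2}.\tag{11}$$

For a function or signed measure $\xi$ and $b\le1$, define
$$\|\xi\|_{z,b}=\sup\Big\{b^{-d}\Big|\int\psi\Big(\frac{\cdot-z}b\Big)\,d\xi\Big|:\ \operatorname{supp}\psi\subset B(0,1),\ \|\psi\|_{C^\gamma}\le1\Big\}.$$
We often use the bounds
$$\|\xi\|_{z,b}\le C\sup_{B(z,b)}|\xi|,\qquad\|a\xi\|_{z,b}\le C\|a\|_{C^\gamma}\|\xi\|_{z,b}.\tag{12}$$

**Lemma F.1.** Let $\xi$ be a random signed measure on a fixed ball $U$ of radius at most one. Suppose that
$$\Big\|\int_U\psi\,d\xi\Big\|_{L^k(\mathbb P)}\preceq b^d\delta(b)$$
for all $k\ge2$, all $b\in[\ell,1]$, and all deterministic $|\psi|\le1$ that vanish outside a cube of side $8b$. The constant $C$ may depend on $k$. Then, with probability at least $1-C/n$, we have $\|\xi\|_{z,b}\preceq\delta(b)$ for all $B(z,b)\subset U$ with $b\ge\ell$.

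*Proof.* It suffices to consider $n^{O(1)}$ cubes of side $8b$, with $b$ dyadic and centers in $b\mathbb Z^d$. Let $X_l$, $l\in\mathbb Z^d$, be the integrals against $\xi$ of the Fourier exponentials of such a cube. Take $d/2<\gamma'<\gamma$. Since $C^\gamma\subset H^{\gamma'}$ on the torus, the integral of any test function is at most $C(\sum_l\langle l\rangle^{-2\gamma'}|X_l|^2)^{1/2}$. By Minkowski's inequality, this has $L^k$ norm $\preceq b^d\delta(b)$. Apply Markov's inequality with an extra factor $n^\eta$ and a large $k$, and take a union bound. ∎

A *kernel* is a real $\kappa\in C_c^\infty(B(0,1))$ that annihilates polynomials of degree less than $M$. For a positive definite matrix $\Lambda$, put
$$\mu_\kappa(\Lambda)=(\det\Lambda)^{1/2}\int|\hat\kappa(\omega)|^2(\omega^T\Lambda^{-1}\omega)^{-s}\,d\omega.$$

**Lemma F.2.** For every compact set $\mathcal K$ of positive definite matrices, there are finitely many kernels such that $\mu=(\mu_\kappa)_\kappa$ has an injective differential at every point of $\mathcal K$.

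*Proof.* In a symmetric direction $E\ne0$, the logarithmic derivative of $(\det\Lambda)^{1/2}(\omega^T\Lambda^{-1}\omega)^{-s}$ is
$$\tfrac12\operatorname{tr}(\Lambda^{-1}E)+s\,\frac{\omega^T\Lambda^{-1}E\Lambda^{-1}\omega}{\omega^T\Lambda^{-1}\omega}.$$
If this vanished for all $\omega\ne0$, we would have $E=\lambda\Lambda$ and $\lambda(d/2+s)=0$. So it is nonzero at some $\omega_0$.

Take $\kappa=\Delta^M[\chi(t)\cos(T\omega_0\cdot t)]$ for a bump $\chi$. As $T\to\infty$, the normalized integrand of $\mu_\kappa$ concentrates in the directions $\pm\omega_0$. Hence $D\mu_\kappa(\Lambda)E\ne0$ for large $T$. Compactness of $\mathcal K\times\{\|E\|=1\}$ gives a finite family. ∎

We fix such a family for a compact convex $\mathcal K$ containing all values of $\nabla g^T\nabla g$ for $A$-regular $f$. The dependence on $\kappa$ is suppressed below.

### F.2 Quantities Determined by the Data

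Split the indices into groups $I_0,I_1,I_2$ of nearly equal size. Partition $\mathbb R^{d+1}$ into cubes of side $n^{-\eta/2}$. For each cube $W$, we define statistics that depend only on the data.

Let $P_z$ be a polynomial of degree at most $\lfloor\alpha\rfloor$ that minimizes
$$\max\{|y_{j,d+1}-P(z_j)|:\ j\in I_0,\ y_j\in W,\ |z_j-z|\le r\},$$
with a fixed measurable rule for ties. For $|k|\le1$ and $i=1,2$, put
$$\hat\pi_k=\frac1n\sum_{j:\,y_j\in W}a_{jk}\,\mathrm{Dirac}_{z_j},\qquad\hat D_i(z)=\frac1{nr^{\nu+d}}\sum_{j\in I_i:\,y_j\in W}\kappa\Big(\frac{z_j-z}r\Big)\big(y_{j,d+1}-P_z(z_j)\big).$$

We next define their targets. Let $\rho_i(u)=n^{-1}\sum_{j\in I_i}p(u-x_j)$. On the unit ball, these functions are bounded below and have bounded derivatives of every order, uniformly in $n$. Put
$$\pi=\rho(g)|\det\nabla g|,\qquad\pi_i=\rho_i(g)|\det\nabla g|,\qquad m_i=\pi_i\,(-\nabla h,1).$$
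Let $\Psi_R$ be the part of the integral (1) over $a\le\ell^2$, and let $\Phi(t)=r^{-2\nu}\Psi_R(rt)$. Directly from (1),
$$0\le\Psi_R(t)\le C\ell^{2\nu}e^{-|t|^2/(4\ell^2)},\qquad\|\Phi\|_{C^2}\preceq1.\tag{13}$$
Finally, define
$$Q(z)=\iint\kappa(t)\kappa(t')\,m_1(z+rt)\cdot m_2(z+rt')\,\Phi\Big(\frac{g(z+rt)-g(z+rt')}r\Big)\,dt\,dt'.$$

**Lemma F.3.** The following holds with probability at least $1-\theta(A)-o(1)$, where $\theta(A)\to0$ as $A\to\infty$. The function $f$ is $A$-regular, and $f(0)$ is at distance at least $n^{-3\eta/4}$ from the boundary of its cube $W$. For this $W$, and for $U=B(z_0,3b_0)$,
$$\sup_{z\in U}|P_z(z)-h(z)|\le Cr^\alpha,$$
$$\|\hat\pi_k-g^k\pi\|_{z,b}+\|\hat D_1\hat D_2-Q\|_{z,b}\preceq\delta(b)\qquad\text{whenever }B(z,b)\subset U,\ b\ge\ell.$$

*Proof.* **Step 1: isolating one sheet.** The claim about the boundary holds whp because $f(0)$ is standard normal. Whp, all $|u_j|\le\log n$, and $\|\nabla f\|\le\log n$ on $B(0,\log n)$.

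Put $\beta=n^{-\eta/2}$, and take a $\beta$-net of $\{c_1\le|u|\le\log n\}$ with at most $C(\log n/\beta)^d$ points. At each net point, $|f(u)-f(0)|\le C\beta\log n$ has probability at most $C(\beta\log n)^{d+1}$. So whp, no point of this annulus is mapped into $W$.

Consequently, for $z_j\in B(z_0,4b_0)$, the conditions $y_j\in W$ and $|u_j|<c_1$ are equivalent. We use the second condition in the statistics for the rest of this proof.

**Step 2: sampling error.** Condition on $f$. The selected $z_j$ have densities bounded above and below on $B(z_0,4b_0)$, and $nr^d=n^\eta$. So whp, the selected points of $I_0$ are $(r/\log n)$-dense there, and every ball $B(z,r)$ with $z\in U$ contains at most $Cnr^d$ selected points.

The Taylor polynomial of $h$ at $z$ has residual at most $Cr^\alpha$. By the norming property, $P_z$ is within $Cr^\alpha$ of it on $B(z,r)$. Therefore, for $z\in U$,
$$\sup_{B(z,r)}|h-P_z|\le Cr^\alpha,\qquad\|P_z\|_{C^M(B(z,r))}\le C.\tag{14}$$

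Given $f$ and group $I_0$, the mean of $\hat D_i$ is
$$D_i(z)=r^{-\nu}\int\kappa(t)\,[\pi_i(h-P_z)](z+rt)\,dt.$$
By (14), $|D_i|+|\hat D_i|\preceq1$ on $U$. Write
$$\hat D_1\hat D_2-D_1D_2=(\hat D_1-D_1)\hat D_2+D_1(\hat D_2-D_2).$$
For the first term, condition also on group $I_2$.

Integrate either term against a function $\psi$ as in Lemma F.1. The result has the form $n^{-1}\sum_j(X_j-\mathbb EX_j)$, where the $X_j$ are independent, $|X_j|\preceq1$, and $\mathbb P(X_j\ne0)\le Cb^d$. Since $nb^d\ge1$, Bernstein's inequality bounds each $L^k$ norm by $\preceq b^d\delta(b)$. Lemma F.1 gives $\|\hat D_1\hat D_2-D_1D_2\|_{z,b}\preceq\delta(b)$.

The same argument, conditional on $f$ alone, applies to $\hat\pi_k$. Its bias has total variation at most $1/n$ by Lemma A.2.

**Step 3: linearization.** Realize $f=F+R$, where $F$ and $R$ are independent Gaussian fields whose components are independent with covariances $\Psi-\Psi_R$ and $\Psi_R$. The part of (1) over an interval $I$ has spectral moment of order $2\beta'$ at most $C\int_Ia^{\nu-1}(1+a^{-\beta'})e^{-a}da$.

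Apply (3) and Markov's inequality. With probability at least $1-C/A$, on the unit ball,
$$\|R\|_{C^0}\le A\ell^\alpha,\qquad\|R\|_{C^1}\le A\ell^{\alpha-1},$$
$$\|F\|_{C^2}\le A,\qquad\|F\|_{C^k}\le A\ell^{1-k}\quad(1\le k\le M+1).$$
For $R$ we take $\beta'=\beta+\eta$. For the last bound we take $\beta'=k+1$ and use $\nu>2$.

Let $G,H,\Pi_i$ be defined from $F$ as $g,h,\pi_i$ are defined from $f$. Put $N=(-\nabla H,1)$. On $B(z_0,4b_0)$,
$$|g-G|\le C\ell^\alpha,\qquad|\nabla g-\nabla G|+|\nabla h-\nabla H|+|\pi_i-\Pi_i|\le C\ell^{\alpha-1}.\tag{15}$$
The rescaled map $F(\ell\,\cdot)/\ell$ has bounded derivatives of orders $1,\dots,M+1$. It follows that the derivatives of $H$ and $\Pi_i$ of order $k\le M$ are $O(\ell^{-k})$.

Since $F^\flat(g(z))=z-R^\flat(g(z))$,
$$h(z)=H\big(z-R^\flat(g(z))\big)+R_{d+1}(g(z))=H(z)+N(z)\cdot R(G(z))+O(\ell^{2\alpha-1}).\tag{16}$$

In $D_i$, first replace $\pi_i$ by $\Pi_i$, using (14) and (15), and then insert (16). By the vanishing moments of $\kappa$, the term $\Pi_i(H-P_z)$ contributes at most $Cr^{-\nu}(r/\ell)^M\le C/n$. The other errors are $O(r^{-\nu}\ell^{2\alpha-1})$. So (11) gives $|D_i-L_i|\preceq n^{-1/2}$, where
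$$L_i(z)=r^{-\nu}\int\kappa(t)\,[\Pi_i\,N\cdot R(G)](z+rt)\,dt.$$
In particular, $|D_1D_2-L_1L_2|\preceq n^{-1/2}$.

**Step 4: Gaussian fluctuations.** Now condition only on $F$, on the event that $\|F\|_{C^2}\le A$ and $\|\nabla F^\flat(0)^{-1}\|\le2A$. Work on $B(F^\flat(0),4b_0)$, which contains $U$ on the preceding events.

The pair $(L_1,L_2)$ is a centered Gaussian field. Since $G$ is bi-Lipschitz and $r\le\ell$, (13) shows that its covariances are $\preceq e^{-c|z-z'|^2/\ell^2}$ in absolute value. By Isserlis' formula, for $\psi$ as in Lemma F.1,
$$\operatorname{Var}\Big(\int\psi L_1L_2\,\Big|\,F\Big)\preceq b^d\ell^d\preceq b^{2d}\delta(b)^2.$$
On the second Gaussian chaos, every $L^k$ norm is at most $C_k$ times the $L^2$ norm (Janson, 1997). Lemma F.1 therefore gives $\|L_1L_2-\mathbb E(L_1L_2\mid F)\|_{z,b}\preceq\delta(b)$.

The conditional mean is $Q$ with $(G,\Pi_iN)$ in place of $(g,m_i)$. By (13) and (15), it differs from $Q$ by $\preceq\ell^{\alpha-1}\preceq n^{-1/2}$. ∎

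### F.3 Comparison with a Posterior Draw

Suppose that Lemma F.3 holds for both $f$ and $\tilde f$. By (8), we may assume $|f(0)-\tilde f(0)|\le b_0$. The two functions then have the same cube $W$, and hence the same statistics. The rest of the proof is deterministic.

Put $w=\tilde g-g$. For functions $\xi$ bounded in $C^\alpha$, we use the interpolation inequality
$$|\nabla^k\xi(z)|\le C\Big(\lambda^{-k}\sup_{B(z,\lambda)}|\xi|+\lambda^{\alpha-k}\Big),\qquad k\le2.\tag{17}$$

**Step 1: preliminary bounds.** On $B(z_0,2b_0)$, we have $|\tilde h-h|\le Cr^\alpha$. By (17) with $\lambda=r$, on $B(z_0,3b_0/2)$,
$$\|\tilde h-h\|_{C^1}+r\|\tilde h-h\|_{C^2}\preceq n^{-1/2}.\tag{18}$$
The identity $\tilde\pi w=(\tilde\pi\tilde g-\pi g)-g(\tilde\pi-\pi)$ and (12) give
$$\|w\|_{z,b}\preceq\delta(b)\qquad\text{whenever }B(z,b)\subset B(z_0,2b_0),\ b\ge\ell.\tag{19}$$
Testing against $\varphi$ shows that $|w(z)|\le C\|w\|_{z,b}+Cb^\alpha$. Take $b=n^{-1/(2\nu+d)}$ and apply (17) with $\lambda=b$. For small $\eta$, this gives $\nabla w=o(1)$ on $B(z_0,3b_0/2)$.

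From now on, $z\in B(z_0,b_0)$ and $\ell\le b\le b_0/4$.

**Step 2: freezing the coefficients.** Let $\Theta=(m_1,m_2,\nabla g)$, which is bounded in $C^1$. The integrand of $Q$ is $\kappa(t)\kappa(t')$ times the function
$$\Xi(a_1,a_2,J)=a_1\cdot a_2\,\Phi(J(t-t')).$$
Here $\Xi$ is evaluated at $m_1(z+rt)$, at $m_2(z+rt')$, and at the average of $\nabla g$ over the segment joining these two points. Write this argument as $\Theta(z)+\xi$. Then $|\xi|\le Cr$ and $|\tilde\xi-\xi|\le Cr\|\tilde\Theta-\Theta\|_{C^1(B(z,r))}$. Moreover,
$$\big|\Xi(\tilde\Theta+\tilde\xi)-\Xi(\tilde\Theta)-\Xi(\Theta+\xi)+\Xi(\Theta)\big|\le C\|\Xi\|_{C^2}\big(|\tilde\xi-\xi|+|\xi||\tilde\Theta-\Theta|\big),$$
and $\|\Xi\|_{C^2}\preceq1$ on bounded sets.

Let $Q^0$ be $Q$ with $\xi$ replaced by zero. Since $\Theta$ is a smooth function of $(g,\nabla g,\nabla h)$, Lemma F.3 and (18) yield
$$\|\tilde Q^0-Q^0\|_{z,b}\preceq\delta(b)+r\|w\|_{C^2(B(z,2b))}.\tag{20}$$
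The bias from freezing is thus proportional to $w$, which will allow us to absorb it.

**Step 3: recovering the metric.** Put $\Lambda=\nabla g^T\nabla g$ and $\beta=\rho_1(g)\rho_2(g)(1+|\nabla h|^2)$. The spectral representation of $\Phi$ and a linear change of variables give $Q^0=\beta\,\mu^{(n)}(\Lambda)$, where
$$\mu^{(n)}(\Lambda)=c(\det\Lambda)^{1/2}\int|\hat\kappa(\omega)|^2\int_0^{(\ell/r)^2}a^{s-1}e^{-a(r^2+\omega^T\Lambda^{-1}\omega)}\,da\,d\omega.$$
Every $\Lambda$-derivative of the inner integral is $O(|\omega|^{-2s})$, and $|\hat\kappa|^2|\omega|^{-2s}$ is integrable. Hence $\mu^{(n)}$ converges to a positive multiple of $\mu$, with all derivatives, uniformly on $\mathcal K$.

Collecting the kernels into a vector, write
$$\mu^{(n)}(\tilde\Lambda)-\mu^{(n)}(\Lambda)=\mathcal L\,(\tilde\Lambda-\Lambda),\qquad\mathcal L=\int_0^1D\mu^{(n)}\big(\Lambda+t(\tilde\Lambda-\Lambda)\big)\,dt.$$
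Since $\tilde\Lambda-\Lambda=o(1)$, Lemma F.2 shows that $\mathcal L$ is uniformly injective. Its left inverse $(\mathcal L^T\mathcal L)^{-1}\mathcal L^T$ is therefore bounded in $C^\gamma$ as a function of $z$. We have
$$\tilde\beta\,\mathcal L\,(\tilde\Lambda-\Lambda)=\tilde Q^0-Q^0-(\tilde\beta-\beta)\mu^{(n)}(\Lambda).$$
Also $\tilde\beta-\beta=a\cdot w+O(|\nabla\tilde h-\nabla h|)$, with $a$ bounded in $C^\gamma$. By (12) and (18)–(20),
$$\|\tilde\Lambda-\Lambda\|_{z,b}\preceq\delta(b)+r\|w\|_{C^2(B(z,2b))}.\tag{21}$$

**Step 4: integrating the metric.** Let $\bar g=(g+\tilde g)/2$. Its gradient is $\nabla g(z_0)+o(1)$, so it is a bi-Lipschitz $C^\alpha$ diffeomorphism on $B(z_0,3b_0/2)$. Put $v=w\circ\bar g^{-1}$ and $E=\nabla v+\nabla v^T$. We have the exact identities
$$\tilde\Lambda-\Lambda=\nabla\bar g^T\,E(\bar g)\,\nabla\bar g,\qquad\Delta v_i=\sum_k\partial_kE_{ik}-\tfrac12\partial_i\operatorname{tr}E.\tag{22}$$
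The second is the identity behind Korn's inequality. Let $u=\bar g(z)$. For a small constant $c$, a change of variables and (12) give
$$\|E\|_{u,2cb}\le C\|\tilde\Lambda-\Lambda\|_{z,b},\qquad\|v\|_{u,2cb}\le C\|w\|_{z,b}.$$

The function $\varphi_1-\varphi_2$ is radial and has integral zero. By Newton's theorem, it is the Laplacian of a function in $C_c^\infty(B(0,2))$. Integrating by parts and using (22), we obtain
$$|(\varphi_{cb}-\varphi_{2cb})*v(u)|\le Cb\,\|\tilde\Lambda-\Lambda\|_{z,b}.\tag{23}$$

Put $b_*=n^{-1/(2\nu+d-2)}$, so that $b_*\delta(b_*)=b_*^\nu\ge n^{-1/2}$. For small $\eta$, we have $\ell\le b_*=o(b_0)$. Define
$$b_k=2^{-k}b_0,\qquad w_k=\sup_{B(z_0,b_k)}|w|.$$

Fix $k$, and take $z\in B(z_0,b_{k+1})$. Sum (23) over $b=b_*,2b_*,\dots,b^*$, where $b^*\in(b_k/16,b_k/8]$. The two end terms satisfy
$$|v(u)-\varphi_{cb_*}*v(u)|\le Cb_*^\alpha,\qquad|\varphi_{2cb^*}*v(u)|\preceq\delta(b^*)\preceq n^{-1/2},$$
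where the second bound uses (19). There are $O(\log n)$ scales, and $b\,\delta(b)$ is nonincreasing because $d\ge2$. So (21), together with (17) at $\lambda=b_*$, gives
$$w_{k+1}\preceq b_*^\nu+rb_*^{-2}(w_k+b_*^\alpha).$$

Now $rb_*^{-2}\preceq n^{-\vartheta}$, where
$$\vartheta=\frac1d-\frac2{2\nu+d-2}>0$$
because $\nu>1+d/2$. Hence $w_{k+1}\preceq b_*^\nu+n^{-\vartheta}w_k$. Iterate this $\lceil1/\vartheta\rceil$ times, a number that depends only on $d$ and $\nu$. We obtain $|w(z_0)|\preceq b_*^\nu$.

Finally, $w(z_0)=\tilde g(z_0)$ and $\tilde f^\flat(\tilde g(z_0))=f^\flat(0)$. Therefore
$$|\tilde f_1(0)-f_1(0)|\le C|w(z_0)|\le Cn^{C_0\eta}\,n^{-\nu/(2\nu+d-2)}$$
with probability at least $1-2\theta(A)-o(1)$. Given $a'<\nu/(2\nu+d-2)$, choose $\eta$ so that the right side is $o(n^{-a'})$, and then let $A\to\infty$. Lemma A.1 completes the proof. ∎
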